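\documentclass[10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}_R}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\T}{\mathbf{T}}
\newcommand{\attn}{\operatorname{attn}}
\newcommand{\sattn}{\overline{\operatorname{attn}}}
\newcommand{\SA}{\operatorname{SA}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Query Complexity of Transformers in Distribution Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The attention operator of Liu and Zhou embeds a distribution of tokens into a function without losing information. A network sees this function only at finitely many queries, and the query set in their theory has size exponential in the token dimension $d$. They left open whether fewer queries suffice, and what self-attention gains by using the tokens themselves as queries.

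We answer both questions for Gaussian attention. Our main result is a sharp trade-off between depth and width. Suppose that the tokens are normalized and are read by $L$ layers of softmax cross-attention, each with $N$ adaptively chosen queries answered to precision $1/N$. For each fixed $L$, the least $N$ that recovers the embedding of every distribution is
\[
N=\exp\big(d^{\frac{1}{3L-1}+o(1)}\big).
\]
The same $N$ is needed just to compute the average output of one self-attention layer, however the queries and the feed-forward blocks are trained. A polynomial $N$ becomes possible at depth of order $\log d/\log\log d$, and not before. We also treat fixed query sets in exact arithmetic. On the cube, every task-independent query set must be exponentially large. For normalized tokens, $\widetilde O(d^2)$ queries suffice.
\end{abstract}

\section{Introduction}

A Transformer \citep{vaswani} reads its context through queries. In self-attention every token supplies one. In Perceiver \citep{jaegle} and Q-Former \citep{li}, the queries come instead from a few latent vectors, which attend to the tokens repeatedly and are updated after each layer. The second design is attractive because the number of queries need not grow with the context. This paper asks how many queries and how many layers it needs to keep the information that self-attention has.

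Distribution regression \citep{szabo} is a natural setting for the question, since its inputs are probability measures and a context of any length is an empirical measure. \citet{liuzhou} model attention in this setting by an operator $\attn$ that maps a measure $\mu$ to a function. They prove that the operator is injective. They then evaluate the function on a finite query set $\T$, pass the values to a feed-forward network, and derive approximation and generalization rates for Barron functionals of $\attn(\mu)$. Their $\T$ is a grid. It serves every task, but accuracy $n^{-1/2}$ takes $C_{k,d}(\log n)^d$ grid points in dimension $d$. In their Section 4.2 they name this as the obstacle to using the theory in high dimension. They point to self-attention and to learned queries as the ways in which practice avoids it, and ask for an account of self-attention within the framework.

Earlier work approaches the question from three sides. First, averages of random Fourier features give short sketches of a kernel embedding \citep{rahimi,gribonval}. These sketches apply an oscillating function to each token, whereas a query applies a real exponential weight. Second, self-attention has been separated from pooling architectures with analytic activations \citep{zweig}, from several architectures with limited communication \citep{sanford}, and from nonnegative kernel attention \citep{opazo}. Attention with learned seed vectors has also been studied as a map on measures \citep{baptista}. None of these works determines how the number of queries depends on depth. Third, a softmax attention output is the mean of an exponentially tilted measure, which is the denoiser of a diffusion model. With such an oracle one can sample in $\widetilde O(\sqrt d)$ parallel rounds \citep{autospec}, and hence estimate $\attn(\mu)$. To our knowledge this was the best available depth bound with polynomially many queries at polynomial precision. The lower bounds of \citet{agr}, \citet{xun} and \citet{kou} concern sampling, and do not apply to the recovery of $\attn(\mu)$.

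Our contributions are as follows. We state them here for a fixed accuracy, a fixed bandwidth and tokens whose coordinates have size of order one.
\begin{itemize}
\item We determine the trade-off between depth and width for adaptive queries on normalized tokens. With $L$ layers, $\attn(\mu)$ can be recovered for every $\mu$ from $\exp(\widetilde O(d^{1/(3L-1)}))$ queries of matching precision. With $O(\log d/\log\log d)$ layers, polynomially many queries suffice.
\item We show that both bounds are optimal, already for the average output of one self-attention layer. The lower bound allows arbitrary queries and arbitrary computation between layers. It gives an unconditional depth hierarchy with exponents $1/2,1/5,1/8,\dots$ for a single explicit functional.
\item We prove that the curse of dimension in the setting of \citet{liuzhou} is not caused by the grid. On the cube, any subexponential query set returns exactly the same values for two distributions whose embeddings are far apart.
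\item We prove that normalizing the tokens removes this obstruction. On the sphere, one fixed query set of polynomial size serves all Barron functionals and all meta distributions, provided that arithmetic is exact.
\end{itemize}

Several ingredients of the proofs are borrowed. The upper bounds use random Fourier features, the approximation of monomials by \citet{newman}, and the principle that a heavy component of a mixture lies near a leading eigenspace \citep{vempala,charikar}. The lower bound uses moment matching to hide a random direction, as in \citet{dks}, and reveals one direction per round, as in \citet{nemirovski}. The new parts are the multiscale constructions on both sides and the polynomial inequality in Lemma~\ref{lem:hide}, which makes their exponents meet.

Section 2 defines fixed and adaptive queries. Section 3 states the results, for fixed query sets in subsection 3.1 and for adaptive queries in subsection 3.2. Section 4 discusses their meaning and their limits. The proofs are in Section 5, and the Appendix collects the classical facts that they use.

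\section{Motivation and Definitions}

Throughout, $d\ge2$ and $R\ge2$. We write $|\cdot|$ for the Euclidean norm, $B(y,r)$ for a closed ball, and $P(\Omega)$ for the Borel probability measures on a compact set $\Omega\subset\R^d$. The total variation $\|\sigma\|_{\rm TV}$ of a signed measure is the mass of $|\sigma|$. The letter $C$ denotes an absolute constant and $C_\epsilon$ a constant depending only on $\epsilon$; both may change between occurrences.

\subsection{Attention operator and fixed query sets}

Let $k(x,y)=e^{-|x-y|^2/2}$, with reproducing kernel Hilbert space $\Hk$ on $\R^d$. The attention operator with constant feature map, and the distance that it induces, are
\[
\attn(\mu)=\int k(\cdot,x)\,d\mu(x),\qquad \gamma_k(\mu,\nu)=\|\attn(\mu)-\attn(\nu)\|_{\Hk}.
\]
We apply $\attn$ to signed measures too, and $\|\attn(\sigma)\|_{\Hk}\le\|\sigma\|_{\rm TV}$. The token domains that we consider are the shell, the sphere and the cube,
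\[
\Omega_{R,\Delta}=\{x:R^2-\Delta\le|x|^2\le R^2\}\quad(0\le\Delta\le R^2),\qquad
\Sph=\Omega_{R,0},\qquad \Omega^{\rm cube}_R=\big[-R/\sqrt d,\,R/\sqrt d\,\big]^d .
\]
\citet{liuzhou} use the kernel $e^{-|x-y|^2/\alpha^2}$ on $[-1,1]^d$. After rescaling, this is our kernel on $\Omega_R^{\rm cube}$ with
\begin{equation}\label{eq:scale}
R^2=2d/\alpha^2 .
\end{equation}
Root mean square normalization \citep{zhang} places the tokens on the sphere $\Sph$ with the same $R$.

For a finite nonempty set $\T\subset\R^d$, write $[g]_\T=(g(t))_{t\in\T}$. The following quantity measures what is lost when $\attn(\mu)$ is read only on $\T$.

\begin{definition}
The loss of a query set $\T$ on $\Omega$ is
\[
\loss(\T,\Omega)=\sup\big\{\gamma_k(\mu,\nu):\ \mu,\nu\in P(\Omega),\ [\attn(\mu)]_\T=[\attn(\nu)]_\T\big\}.
\]
\end{definition}

The loss never exceeds $\sqrt2$. Following \citet{liuzhou}, an \emph{encoder} with query set $\T$ is a ReLU network with one hidden layer applied to $[\attn(\mu)]_\T$. Its targets are the functionals $\Phi\circ\attn$ with $\Phi$ in the Barron class $\Gamma_V$. This class consists of the real functionals that can be written on the unit ball of $\Hk$ as $\Phi(g)=\int e^{\mathrm i\ip{\omega}{g}}F(d\omega)$, where $F$ is a complex measure on $\Hk$ with $\int\|\omega\|_{\Hk}|F|(d\omega)\le V$. Such a $\Phi$ is $V$-Lipschitz. A meta distribution $\rho$ is a probability measure on $P(\Omega)$, and $\|\cdot\|_\rho$ is the norm of $L^2(\rho)$.

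\subsection{Adaptive queries and self-attention}

For $\mu\in P(\Sph)$ and $t\in\R^d$, put
\[
Z_\mu(t)=\int e^{\ip tx}\,d\mu(x),\qquad
\sattn(\mu)(t)=\frac{\int x\,e^{\ip tx}\,d\mu(x)}{Z_\mu(t)}=\nabla\log Z_\mu(t).
\]
The second expression is softmax attention with query $t$. Since $|x|=R$, it is also normalized Gaussian attention, and $\attn(\mu)(t)=e^{-(R^2+|t|^2)/2}Z_\mu(t)$.

\begin{definition}\label{def:net}
A \emph{query network} of depth $L$ and budget $N$ acts on $\mu\in P(\Sph)$ as follows. In each of $L$ layers it chooses at most $N$ queries $t\in\R^d$. For each query it receives the response
\[
\big(\log Z_\mu(t),\ \sattn(\mu)(t)\big)\in\R^{d+1},
\]
with an independent error, uniform on $[-1/N,1/N]$, added to each coordinate. The queries of a layer are arbitrary measurable functions of a random seed and of the responses in earlier layers. The output is an arbitrary measurable function of the seed and of all responses.
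\end{definition}

\begin{remark}
A cross-attention head with latent vector $z$ and matrices $W_q,W_k,W_v$ returns $W_v\,\sattn(\mu)(t)$, where $t$ is a multiple of $W_k^{T}W_qz$. So the definition covers any trained projections and temperatures, and any processing of the latent vectors. The number of latent vectors times the number of heads is at most $N$. As in Perceiver and Q-Former, the tokens are not updated. The errors model rounding to about $\log_2N$ binary places.
\end{remark}

In self-attention the queries are the tokens. On a context $x_1,\dots,x_n$ with empirical measure $\mu$, the output at position $i$ is $\attn(\mu)(x_i)$; see Remark 2 of \citet{liuzhou}. Averaging over positions gives the simplest functional that self-attention computes,
\[
\SA(\mu)=\int\attn(\mu)(x)\,d\mu(x)=\|\attn(\mu)\|_{\Hk}^2\in[0,1].
\]
It has no parameters, and an error of $\delta$ at each position changes it by at most $\delta$. It also satisfies
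\begin{equation}\label{eq:lip}
|\SA(\mu)-\SA(\nu)|\le2\gamma_k(\mu,\nu).
\end{equation}

\section{Main Results}

We begin with fixed query sets in exact arithmetic, which is the model of \citet{liuzhou}. We then turn to adaptive queries at finite precision.

\subsection{Size of a fixed query set}

The first theorem shows that no choice of $\T$ avoids the curse of dimension on the cube.

\begin{theorem}\label{thm:cube}
Let $\Omega=\Omega_{R,\Delta}$, or let $\Omega=\Omega_R^{\rm cube}$ and $\Delta=R^2$. If $\T\subset\R^d$ satisfies
\[
|\T|\le\tfrac1{20}\,e^{\min\{d,\Delta\}/8},
\]
then $\loss(\T,\Omega)>1$. Moreover, there are $\Phi\in\Gamma_1$ and a meta distribution $\rho$ on $P(\Omega)$ such that $\|\Phi\circ\attn-H\|_\rho\ge0.47$ for every $H$ that is a function of $[\attn(\mu)]_\T$.
\end{theorem}

The exponent involves the spread $\Delta$ of the squared token norms. The next theorem shows that when this spread is bounded, there is no curse.

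\begin{theorem}\label{thm:sphere}
Let $0<\epsilon\le1$. There is a query set $\T\subset B(0,1)$ with $\loss(\T,\Sph)\le\epsilon$ and
\[
|\T|\le C\,d^{3/2}R\,\epsilon^{-4}\log^2(dR/\epsilon).
\]
The same holds on $\Omega_{R,\Delta}$ with the right-hand side multiplied by $\binom{2d+j}{j}$, where $j=\lceil\Delta+\log(16/\epsilon)\rceil$.
\end{theorem}

Fix $\epsilon$ and $\alpha$, and let $R$ be given by (\ref{eq:scale}). The least size of a query set with loss at most $\epsilon$ is then $e^{\Theta(d)}$ on the cube, which lies in $\Omega_{R,R^2}$, and $\widetilde O(d^2)$ on the sphere. On a shell, its logarithm is of order $1+\Delta$ up to a factor $\log d$. For normalized tokens we obtain the approximation rate of Theorem 2 in \citet{liuzhou} with no exponential dependence on $d$ in the number of parameters.

\begin{corollary}\label{cor:barron}
For each $n\ge1$ there is a set $\T$ of at most $Cd^{3/2}R\,n^4\log^2(dRn)$ queries with the following property. For every $\Phi\in\Gamma_V$ and every meta distribution $\rho$ on $P(\Sph)$, some encoder $H$ with query set $\T$ and $2n$ hidden neurons satisfies $\|\Phi\circ\attn-H\|_\rho\le5Vn^{-1/2}$.
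\end{corollary}

\begin{remark}
Kernel interpolation, which is the tool of \citet{liuzhou}, cannot give this result. Under (\ref{eq:scale}), exponentially many of the functions $k(x,\cdot)$, $x\in\Sph$, are almost orthonormal. No subspace of polynomial dimension is close to all of them in $\Hk$. Theorem~\ref{thm:sphere} instead yields a span of Gaussians that approximates the unit ball of $\Hk$ in the uniform norm, in the manner of the subspaces of \citet{kashin}.
\end{remark}

\subsection{Depth and budget of query networks}

The proof of Theorem~\ref{thm:sphere} takes high-order differences of attention values, so it needs high precision. At finite precision the decisive resource is depth. Put
\[
K(d,R,L)=\min\big\{d,\ R^{\frac{2}{3L-1}}\big\}.
\]
We say that a query network is \emph{$\epsilon$-lossless} if, for every $\mu\in P(\Sph)$, it always outputs a measure $\hat\mu\in P(\Sph)$ with $\gamma_k(\hat\mu,\mu)\le\epsilon$. Such a network does not depend on the task. It determines every $\Phi\circ\attn$ with $\Phi\in\Gamma_V$ to within $V\epsilon$, on contexts of every length.

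\begin{theorem}\label{thm:upper}
Let $0<\epsilon\le1$.
\begin{itemize}
\item[(i)] For every $L\ge1$ there is an $\epsilon$-lossless query network of depth $L$ whose budget satisfies
\[
\log N\le C_\epsilon\,K(d,R,L)\log^{3/2}(dR).
\]
\item[(ii)] If $d\ge C_\epsilon$, there is an $\epsilon$-lossless query network of depth at most $2+8\log R/\log\log d$ and budget at most $(dR)^{C_\epsilon}$.
\end{itemize}
These networks are deterministic, use only the softmax outputs $\sattn(\mu)(t)$, and tolerate arbitrary errors of size at most $1/N$ in each coordinate.
\end{theorem}

The matching lower bound holds even for a network that is designed for one known functional and one known meta distribution.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that the following holds. Suppose that
\[
\log(NdR)\le c_0\,K(d,R,L)/L .
\]
Then there is a meta distribution $\rho$, supported on finitely many empirical measures of at most $(NdR)^C$ tokens in $\Sph$, such that every query network $H$ of depth $L$ and budget $N$ satisfies
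\[
\E\,\big(H(\mu)-\SA(\mu)\big)^2>\frac1{20}.
\]
The expectation is over $\mu\sim\rho$, the seed and the errors.
\end{theorem}

For fixed $L$, the two theorems agree up to logarithmic factors for all $d$ and $R$. In the scaling of \citet{liuzhou} they give the following law.

\begin{corollary}\label{cor:law}
Fix $\alpha>0$ and $0<\epsilon\le1/10$, let $R^2=2d/\alpha^2$, and let $d\to\infty$. Consider either of two requirements on a query network: that it is $\epsilon$-lossless, or that it computes $\SA(\mu)$ with mean squared error at most $1/20$ for every $\mu\in P(\Sph)$.
\begin{itemize}
\item[(i)] For each fixed depth $L$, the least budget that meets the requirement is $\exp\big(d^{\frac1{3L-1}+o(1)}\big)$.
\item[(ii)] For each sufficiently large fixed $a$, the least depth that meets the requirement with budget $d^a$ is $\Theta(\log d/\log\log d)$.
\end{itemize}
\end{corollary}

\section{Conclusion and Discussion}

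The attention operator is injective, but the cost of reading it depends on how the queries are chosen. We have determined this cost, up to logarithmic factors in the exponent, for fixed queries in exact arithmetic and for adaptive queries at finite precision.

\subsection{Self-attention and learned queries}

The function $\attn(\mu)$ is small except near places where $\mu$ has a cluster of width about one. To know the function is to find these clusters, inside a domain of radius $R$. Self-attention needs no search, because its queries are distributed as $\mu$ and fall in every cluster of substantial mass. A query network has to search, and the proofs show how fast it can do so.

Write $\Lambda=\log N$. Suppose that a cluster is known to lie in a ball of radius $r$. One layer measures the moments of degree about $\Lambda$ near that ball, which locates the cluster to within $r/\Lambda$. The remaining uncertainty lies mostly in about $\Lambda$ directions. The next layer can try all positions in those directions at once, which gains a further factor $\sqrt\Lambda$. There are $L$ gains of the first kind and $L-1$ of the second. The search therefore ends when
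\[
\Lambda^{L}\cdot\Lambda^{(L-1)/2}\approx R,
\]
and this is the source of the exponent $2/(3L-1)$. Theorem~\ref{thm:lower} shows that neither gain can be improved, apart from logarithmic factors and factors depending on $L$.

\subsection{Token normalization and the place of the adapter}

Normalization is usually motivated by the stability of training. Theorems~\ref{thm:cube} and~\ref{thm:sphere} give it a role in expressivity as well. A Gaussian query is a real exponential times the factor $e^{-|x|^2/2}$. This factor is constant on a sphere, and on a thick domain no small query set can undo it.

The results also qualify the view that all features can be learned after a frozen attention layer. By inequality (\ref{eq:rff}) below, $\widetilde O(d)$ sine and cosine neurons applied to each token, followed by a plain average, determine $\attn(\mu)$ to any fixed accuracy and are stable under rounding. So one adapter placed before the attention layer does what a bounded number of cross-attention layers, with arbitrary adapters after them, cannot do on a polynomial budget.

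\subsection{Limitations}

For the reason just given, Theorem~\ref{thm:lower} concerns keys and values that are linear in the tokens. It does not extend to arbitrary nonlinear token features. Its assumption of finite precision is also necessary, by Theorem~\ref{thm:sphere}. Theorem~\ref{thm:upper} counts queries and precision; it does not bound the computation between layers or show that training finds the network. We have not optimized the dependence on $\epsilon$ or the logarithmic factors.

\section{Proof of Main Results}

\subsection{Proof of Theorem 1}

\begin{proof}
Let $n=|\T|$. By Hoeffding's inequality, a fixed unit vector has inner product of modulus above $1/2$ with at most a fraction $2e^{-d/8}$ of the vectors in $\{\pm d^{-1/2}\}^d$. A greedy choice therefore gives at least $e^{d/8}/2\ge2(n+1)$ of these vectors with pairwise inner products in $[-1/2,1/2]$. Take two disjoint groups of $n+1$ of them.

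\medskip
\textbf{Step 1.} We build a signed measure that is close to a Dirac mass and invisible to $\T$. Let $u_0,\dots,u_n$ be the first group, and choose $b\in[0,R/2]$ with $b(R-b)=\Delta/4$. The $n$ equations
\[
\sum_{i=0}^n\tau_i\,e^{b\ip t{u_i}}=0\qquad(t\in\T)
\]
have a nonzero solution. After relabeling and scaling, $\tau_0=1\ge|\tau_i|$ for all $i$. Put $x_i=(R-b)u_0+bu_i$. Then $x_0=Ru_0$, and for $i\ge1$,
\[
|x_i|^2=R^2-\tfrac\Delta2\big(1-\ip{u_0}{u_i}\big)\in\big[R^2-\tfrac{3\Delta}4,\ R^2-\tfrac\Delta4\big].
\]
All the $x_i$ lie in $\Omega_{R,\Delta}\cap\Omega_R^{\rm cube}$. Let $\sigma=\sum_i\tau_ie^{(|x_i|^2-R^2)/2}\delta_{x_i}$. Then $\|\sigma-\delta_{x_0}\|_{\rm TV}\le ne^{-\Delta/8}\le1/20$, and for $t\in\T$,
\[
\attn(\sigma)(t)=e^{-(R^2+|t|^2)/2+(R-b)\ip t{u_0}}\sum_{i=0}^n\tau_ie^{b\ip t{u_i}}=0 .
\]

\textbf{Step 2.} The second group gives $\sigma'$ and $x_0'$ in the same way, and $|x_0-x_0'|\ge R\ge2$. Both $\sigma$ and $\sigma'$ have positive total mass. Choose $\lambda>0$ so that $\sigma-\lambda\sigma'$ has total mass zero. Its total variation is at most $1.05(1+\lambda)$. Projecting on the direction of $k(x_0,\cdot)-k(x_0',\cdot)$ gives
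\[
\|k(x_0,\cdot)-\lambda k(x_0',\cdot)\|_{\Hk}\ge\tfrac{1+\lambda}2\sqrt{2-2e^{-2}}\ge0.65(1+\lambda),
\]
so $\|\attn(\sigma-\lambda\sigma')\|_{\Hk}\ge0.6(1+\lambda)$. Let $\mu$ and $\nu$ be the positive and negative parts of $\sigma-\lambda\sigma'$, normalized to mass one. Their attention values agree on $\T$, and $\gamma_k(\mu,\nu)\ge1.2/1.05>1$.

Finally, let $a$ be the unit vector in the direction of $\attn(\mu)-\attn(\nu)$, and let $\bar g$ be the midpoint of these two embeddings. The functional $\Phi(g)=\sin\ip a{g-\bar g}$ belongs to $\Gamma_1$ and takes the values $\pm\sin(\gamma_k(\mu,\nu)/2)$ at them. Let $\rho$ be uniform on $\{\mu,\nu\}$. Since $H(\mu)=H(\nu)$, the error of $H$ is at least $\sin(1/2)>0.47$.
\end{proof}

\subsection{Proof of Theorem 2 and Corollary 1}

\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
\textbf{Step 1.} We use the random features of \citet{rahimi}. Let $\omega_1,\dots,\omega_m$ be independent standard Gaussian vectors in $\R^d$, with $m=\lceil Cd\epsilon^{-4}\log(dR/\epsilon)\rceil$. With probability at least $3/4$, all have norm at most $W=\sqrt d+\sqrt{2\log(4m)}$. In that case the function
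\[
z\mapsto\frac1m\sum_{l=1}^m\cos\ip{\omega_l}z-e^{-|z|^2/2}
\]
is $(W+1)$-Lipschitz. At each $z$ it has mean zero. Apply Hoeffding's inequality on a net of $B(0,2R)$ with mesh $\epsilon^2/(16(W+1))$. For $C$ large, we can then fix frequencies of norm at most $W$ for which the function is bounded by $\epsilon^2/8$ on $B(0,2R)$. Put $z=x-x'$ and integrate twice against $\mu-\nu$. For all $\mu,\nu\in P(B(0,R))$ this gives
\begin{equation}\label{eq:rff}
\gamma_k(\mu,\nu)^2\le\frac{\epsilon^2}2+\max_{l\le m}\Big|\int e^{\mathrm i\ip{\omega_l}x}\,d(\mu-\nu)(x)\Big|^2 .
\end{equation}

\textbf{Step 2.} We approximate each $e^{\mathrm i\ip{\omega_l}x}$ by Gaussians. Let $P_1$ be the Taylor polynomial of $s\mapsto e^{\mathrm is}$ of degree $n=\lceil e^2WR+\log(16/\epsilon)\rceil$. Its error on $[-WR,WR]$ is at most $\epsilon/16$. There is also a polynomial $P_2$ of degree at most $j$ with
\[
1-\epsilon/16\le e^{-|x|^2/2}P_2(|x|^2)\le1\qquad(x\in\Omega_{R,\Delta}).
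\]
Indeed, put $u=(|x|^2-R^2+\Delta)/2\in[0,\Delta/2]$. The Poisson tail bound gives
\[
0\le1-e^{-u}\sum_{i\le j}\frac{u^i}{i!}\le e^{(e-1)u-j}\le\frac{\epsilon}{16}.
\]
On the sphere we take $P_2$ constant, and set $j=0$ below.

For $h>0$, consider
\[
G_l(x)=e^{-|x|^2/2}\,P_1\Big(\frac{e^{h\ip{\omega_l}x}-1}h\Big)\,P_2\Big(\sum_{i=1}^d\frac{e^{hx_i}+e^{-hx_i}-2}{h^2}\Big).
\]
Expanding the product shows that $G_l$ is a complex linear combination of the functions $k(t,\cdot)$ with $t$ in
\[
\T=\big\{h(s\omega_l+z):\ l\le m,\ s\in\{0,\dots,n\},\ z\in\mathbb Z^d,\ \|z\|_1\le j\big\}.
\]
This set has at most $m(n+1)\binom{2d+j}j$ points, which is the stated size. As $h\to0$, the arguments of $P_1$ and $P_2$ converge to $\ip{\omega_l}x$ and $|x|^2$, uniformly on $B(0,R)$. So for small $h$ we have $\T\subset B(0,1)$ and $|G_l(x)-e^{\mathrm i\ip{\omega_l}x}|\le\epsilon/4$ on $\Omega_{R,\Delta}$ for all $l$.

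If $[\attn(\mu)]_\T=[\attn(\nu)]_\T$, then $\int G_l\,d(\mu-\nu)=0$. Each integral in (\ref{eq:rff}) then has modulus at most $\epsilon/2$, and $\gamma_k(\mu,\nu)\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:barron}]
Take $\T$ from Theorem~\ref{thm:sphere} with $\epsilon=1/n$. Let $U\subset C(\Sph)$ be the span of the constants and the functions $k(t,\cdot)$, $t\in\T$. By the Hahn--Banach theorem, the uniform distance from $a\in\Hk$ to $U$ equals $\int a\,d\sigma$ for some $\sigma$ that annihilates $U$ and has $\|\sigma\|_{\rm TV}\le1$. Such a $\sigma$ is $\lambda(\mu-\nu)$, where $0\le\lambda\le1/2$ and $\mu,\nu$ are probability measures with the same attention values on $\T$. The distance is therefore at most $\|a\|_{\Hk}/(2n)$.

Apply Lemma~\ref{lem:barron} to the image of $\rho$ under $\attn$. Replace each $\ip{a_p}{\attn(\mu)}=\int a_p\,d\mu$ by $\int\tilde a_p\,d\mu$, where $\tilde a_p\in U$ is uniformly within $1/(2\sqrt n)$ of $a_p$. The new quantity is an affine function of $[\attn(\mu)]_\T$, so we obtain an encoder with $2n$ neurons. The output changes by at most $2V/(2\sqrt n)$, and the total error is at most $5V/\sqrt n$.
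\end{proof}

\subsection{Proof of Theorem 3}

For a bandwidth $w>0$, write
\[
g_{\mu,w}(y)=\int e^{-|x-y|^2/w^2}\,d\mu(x),
\]
so that $\attn(\mu)=g_{\mu,\sqrt2}$. The first lemma shows that one layer resolves a ball of radius $r$ at a bandwidth close to $r/q$.

\begin{lemma}\label{lem:zoom}
Let $c\in\R^d$ and $r>0$, and let $q\ge1$ be an integer. There are a number $\delta\ge(dq)^{-Cq}$ and a set of at most $(dq)^{Cq}$ queries, each of norm at most $2q(|c|+r)/r^2$, with the following property. If $\mu,\nu\in P(\Sph)$ satisfy $|\log Z_\mu-\log Z_\nu|\le\delta$ at these queries, then for all $|v|\le1$ and all integers $\lambda\ge1$,
\begin{align}
\big|(g_{\mu,r/\sqrt\lambda}-g_{\nu,r/\sqrt\lambda})(c+rv)\big|&\le e^{-3q}\big(|v|^4+d^{-4}\big)&&\text{if }\lambda\le q,\label{eq:zoom1}\\
\big|(g_{\mu,r/\sqrt\lambda}-g_{\nu,r/\sqrt\lambda})(c+rv)\big|&\le4e^{-q^2/(2\lambda)}+e^{-q}&&\text{in all cases.}\label{eq:zoom2}
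\end{align}
\end{lemma}

\begin{proof}
Put $s=20q$, $h=1/(40s(d+1)^3)$ and $\delta=h^{2s}$. The polynomials of degree at most $2s$ on $\R^d$ form a space of dimension $M\le(d+1)^{2s}$. Choose a set $\mathcal V$ of $M$ points in $B(0,h)$ that maximizes the modulus of the interpolation determinant. Its Lagrange polynomials are bounded by one on $B(0,h)$. Hence $\sup_{B(0,h)}|p|\le M\max_{\mathcal V}|p|$ for every $p$ in the space. The queries are
\[
t_{\lambda,v}=2\lambda(c+rv)/r^2\qquad(1\le\lambda\le q,\ v\in\mathcal V).
\]

Fix $\lambda\le q$, write $\xi=(x-c)/r$, and define the entire function
\[
F(v)=\int e^{2\lambda\ip v\xi-\lambda|\xi|^2}\,d(\mu-\nu)(x).
\]
The integrand has modulus at most $e^{q|v|^2}$, also for complex $v$. So $|F|\le2e^{4q}$ on the complex ball of radius $2$. For $v\in\mathcal V$, the integrand is a positive constant times $e^{\ip{t_{\lambda,v}}x}$ on $\Sph$. Thus $F(v)$ is a difference of two numbers in $(0,e^q]$ whose logarithms differ by at most $\delta$, and $|F(v)|\le e^q\delta$.

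Let $F_i$ be the homogeneous part of $F$ of degree $i$, and let $p=\sum_{i\le2s}F_i$. By Lemma~\ref{lem:poly}(b), $|F-p|\le2e^{4q}h^{2s}$ on $B(0,h)$. Therefore $|p|\le3Me^{4q}h^{2s}$ on $B(0,h)$. Apply Lemma~\ref{lem:poly}(a) to $z\mapsto p(zhv)$. For $i\le s$ and $|v|\le1$, it gives
\[
|F_i(v)|\le e(2s/h)^s\cdot3Me^{4q}h^{2s}\le9e^{4q}\big(20(d+1)\big)^{-s}.
\]
These $s+1$ terms sum to at most $e^{-3q}d^{-4}$. By Lemma~\ref{lem:poly}(b), the terms with $i>s$ sum to at most $2e^{4q}(|v|/2)^{20q}\le e^{-3q}|v|^4$. The left side of (\ref{eq:zoom1}) equals $e^{-\lambda|v|^2}|F(v)|$, so (\ref{eq:zoom1}) follows.

For general $\lambda$, apply Lemma~\ref{lem:poly}(c) with $z=e^{-|\xi-v|^2}\in[0,1]$ and integrate against $\mu-\nu$. The approximation error contributes at most $4e^{-q^2/(2\lambda)}$. The constant term contributes zero. By (\ref{eq:zoom1}), the other terms contribute at most $3^q\cdot2e^{-3q}\le e^{-q}$.
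\end{proof}

Put $\tau=\epsilon^2/8$ and $r_*=\sqrt{2\log(1/\tau)}$. For a nonempty family $\mathcal M\subset P(\Sph)$, define the set of possible cluster locations
\[
Y(\mathcal M)=\{y\in\Sph:\ \mu(B(y,r_*))\ge\tau\text{ for some }\mu\in\mathcal M\}.
\]
For every $\mu\in\mathcal M$ we have
\begin{equation}\label{eq:light}
0\le\attn(\mu)\le2\tau\quad\text{on }\Sph\setminus Y(\mathcal M).
\end{equation}
The second lemma locates the clusters more finely than the bandwidth, at the price of a longer list of candidates.

\begin{lemma}\label{lem:cover}
There is $A=A(\epsilon)\ge1$ such that the following holds for all integers $m\ge A$, all $w\ge r_*$ and all $0<h\le1$. Let $S\subset\R^d$ satisfy $Y(\mathcal M)\subset S+B(0,w)$, and suppose that
\[
|g_{\mu,w}-g_{\nu,w}|\le h^2/m\quad\text{on }S+B(0,hw)\qquad\text{for all }\mu,\nu\in\mathcal M .
\]
Then $Y(\mathcal M)$ can be covered by at most $m^m$ balls of radius $r_*+Aw/\sqrt m$.
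\end{lemma}

\begin{proof}
Write $Y=Y(\mathcal M)$ and $g_\mu=g_{\mu,w}$, and fix $\nu\in\mathcal M$. Discard every $c\in S$ for which $B(c,w)$ misses $Y$. Put $\tau'=\tau e^{-4}/4$ and $a=\sqrt{\log(1/\tau')}$.

For $c\in S$, some $\mu\in\mathcal M$ has $\mu(B(c,2w))\ge\tau$. For $m$ large, this gives $g_\nu(c)\ge4\tau'-1/m\ge2\tau'$, and hence $\nu(B(c,aw))\ge\tau'$. A maximal subset $S'\subset S$ with mutual distances above $2aw$ therefore has at most $1/\tau'$ points. It satisfies $Y\subset S'+B(0,(2a+1)w)$.

Fix $c\in S'$ and write $\xi=(x-c)/w$. For a unit vector $\theta$ and $\mu\in\mathcal M$, put
\[
Q_\mu(\theta)=\frac{e^{h^2}\big(g_\mu(c+hw\theta)+g_\mu(c-hw\theta)\big)-2g_\mu(c)}{h^2}
=4\int e^{-|\xi|^2}\,\frac{\sinh^2(h\ip\theta\xi)}{h^2}\,d\mu(x).
\]
By hypothesis, $|Q_\mu-Q_\nu|\le8/m$. We use the bounds $u^2\le h^{-2}\sinh^2(hu)\le u^2e^{2|u|}$. The upper one gives $Q_\nu(\theta)\le\theta^T\Sigma\theta$, where
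\[
\Sigma=4\int\xi\xi^Te^{2|\xi|-|\xi|^2}\,d\nu(x),\qquad\operatorname{tr}\Sigma\le4\sup_{u\ge0}u^2e^{2u-u^2}\le20 .
\]
Let $U$ be the span of the leading $\min\{m,d\}$ eigenvectors of $\Sigma$. Then $Q_\mu(\theta)\le28/m$ for all unit vectors $\theta\perp U$ and all $\mu\in\mathcal M$.

Now let $y\in Y\cap B(c,(2a+1)w)$, and take $\mu\in\mathcal M$ with $\mu(B(y,r_*))\ge\tau$. Restricting the integral to that ball gives
\[
Q_\mu(\theta)\ge4\tau e^{-(2a+2)^2}\,w^{-2}\big(|\ip\theta{y-c}|-r_*\big)_+^2 .
\]
Hence $y-c$ is within $r_*+C_\epsilon w/\sqrt m$ of $U$. Its projection on $U$ lies in a ball of radius $(2a+1)w$. That ball can be covered by $(3\sqrt m)^m$ balls of radius $(2a+1)w/\sqrt m$. Over all $c\in S'$ we use at most $(3\sqrt m)^m/\tau'$ balls, which is at most $m^m$ for $m$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Step 1.} We first obtain $\log Z_\mu$ from softmax outputs. We have
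\[
\log Z_\mu(t)=\int_0^1\ip t{\sattn(\mu)(st)}\,ds .
\]
The integrand is nondecreasing, by convexity of $\log Z_\mu$, and is bounded by $R|t|$ in modulus. A Riemann sum with $J$ queries, all in the same layer, thus gives $\log Z_\mu(t)$ to within $2R|t|/J+\sqrt d\,|t|/N$. Whenever we use Lemma~\ref{lem:zoom}, we take $J$ and $N$ large enough to obtain estimates with error at most $\delta/2$. We may round the estimates, so that only finitely many transcripts occur and all the choices below are measurable.

Let $\mathcal M_j$ be the family of measures consistent with the estimates and error bounds of the first $j$ layers, with $\mathcal M_0=P(\Sph)$. These families decrease and contain the input. The network outputs any member of $\mathcal M_L$. Since
\begin{equation}\label{eq:sup}
\gamma_k(\mu,\nu)^2=\int\big(\attn(\mu)-\attn(\nu)\big)\,d(\mu-\nu)\le2\sup_{\Sph}|\attn(\mu)-\attn(\nu)|,
\end{equation}
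it suffices to bound the last supremum by $4\tau$ for all $\mu,\nu\in\mathcal M_L$.

We only apply Lemma~\ref{lem:zoom} to balls that have radius at least one and meet $\Sph$. Its queries then have norm at most $4qR$. A layer that treats at most $m^m$ balls therefore needs a budget with
\begin{equation}\label{eq:budget}
\log N\le C\big(m\log m+q\log(dq)+\log R\big).
\end{equation}

\textbf{Step 2.} Let $m\ge1/\tau$ be an integer. An \emph{$m$-scan} of $B(c,r)$ is the query set of Lemma~\ref{lem:zoom} with center $c$, radius $2r$ and $q=\lceil m\sqrt{2\log(8m)}\rceil$. By (\ref{eq:zoom2}) with $\lambda=m^2$, any two measures consistent with this scan satisfy
\begin{equation}\label{eq:scan}
|g_{\mu,w}-g_{\nu,w}|\le1/m\quad\text{on }B(c,2r),\qquad\text{where }w=2r/m .
\end{equation}

Suppose that $Y(\mathcal M_{L-1})$ is covered by balls of radius $m/\sqrt2$, and that the last layer $m$-scans each of them. Then $w=\sqrt2$. For $\mu,\nu\in\mathcal M_L$, inequality (\ref{eq:scan}) bounds $|\attn(\mu)-\attn(\nu)|$ by $\tau$ on $Y(\mathcal M_{L-1})$. Inequality (\ref{eq:light}) bounds it by $2\tau$ on the rest of the sphere. The network is then $\epsilon$-lossless. It remains to reach such a cover in $L-1$ layers.

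\medskip
\textbf{Step 3.} We prove (i). Let $m=\lceil A'R^{2/(3L-1)}\rceil$, where $A'=A'(\epsilon)\ge4A$ is large. Put
\[
r_j=\frac m{\sqrt2}\Big(\frac{m^{3/2}}{4A}\Big)^{L-j}\qquad(1\le j\le L).
\]
We claim that before layer $j$, the set $Y(\mathcal M_{j-1})$ is covered by at most $m^m$ balls of radius $r_j$. Layer $j$ then $m$-scans these balls. For $j=1$ one ball suffices, because $r_1\ge(m/(4A))^{(3L-1)/2}\ge R$.

Suppose that the claim holds for some $j<L$. Let $w=2r_j/m=r_{j+1}\sqrt m/(2A)$. For $A'$ large, $r_*\le w\le r_j$ and $r_*\le r_{j+1}/2$. By (\ref{eq:scan}), Lemma~\ref{lem:cover} applies to $\mathcal M_j$ with $S=Y(\mathcal M_j)$ and $h=1$. It covers $Y(\mathcal M_j)$ by at most $m^m$ balls of radius $r_*+r_{j+1}/2\le r_{j+1}$. This proves the claim.

Since $r_L=m/\sqrt2$, Step 2 shows that the network is $\epsilon$-lossless. Since $m\le C_\epsilon R$, inequality (\ref{eq:budget}) gives $\log N\le C_\epsilon R^{2/(3L-1)}\log^{3/2}(dR)$.

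If $K(d,R,L)=d$, we use a single layer instead. Estimate $\log Z_\mu$ to within $\tau/2$ on a $\tau$-net of $\Sph$ with at most $(3R/\tau)^d$ points. Two consistent measures have attention values within $\tau$ of each other on the net. Their embeddings are $1$-Lipschitz functions, so they differ by at most $3\tau$ on $\Sph$. By (\ref{eq:sup}) the network is $\epsilon$-lossless, and $\log N\le C_\epsilon d\log R$.

\medskip
\textbf{Step 4.} We prove (ii). Let $m=\lfloor\log d/\log\log d\rfloor$. For $d\ge C_\epsilon$ we have $m^m\le d$, $m^{1/4}\ge2A$ and $\log m\ge\frac12\log\log d$. Put
\[
r_1=\max\{R,2r_*\},\qquad r_{j+1}=\max\{r_jm^{-1/4},2r_*\}.
\]
Suppose that $Y(\mathcal M_{j-1})$ is covered by at most $m^m$ balls of radius $r_j$, with set of centers $S$. In layer $j$, apply Lemma~\ref{lem:zoom} to each ball with $q=1$. By (\ref{eq:zoom1}), all $\mu,\nu\in\mathcal M_j$ satisfy $|g_{\mu,r_j}-g_{\nu,r_j}|\le m^{-3}$ on $S+B(0,r_j/m)$. Lemma~\ref{lem:cover}, with $w=r_j$ and $h=1/m$, covers $Y(\mathcal M_j)$ by at most $m^m$ balls of radius $r_*+Ar_j/\sqrt m\le r_{j+1}$.

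After $\lceil4\log R/\log m\rceil$ layers the radius is $2r_*$. We finish by Step 2 with $m'$-scans, where $m'\ge\max\{1/\tau,3r_*\}$ is an integer depending only on $\epsilon$. Each layer treats at most $d$ balls with $q\le C_\epsilon$, so the budget is at most $(dR)^{C_\epsilon}$.
\end{proof}

\subsection{Proof of Theorem 4}

For integers $D,q\ge1$ and measures on $\R^D$, write $\sigma\equiv\sigma'$ if they give the same integral to every polynomial of degree at most $q$. The next lemma shows that a light cloud can hide all the detail inside a ball that is smaller by a factor of order $q\sqrt D$.

\begin{lemma}\label{lem:hide}
There is a probability measure $\nu$ on the unit ball of $\R^D$ such that
\begin{equation}\label{eq:key}
|p(y)-p(0)|\le33\,q\sqrt D\,|y|\,\|p\|_{L^1(\nu)}
\end{equation}
whenever $\deg p\le q$ and $|y|\le1/(12q\sqrt D)$. Consequently, let $0<\omega\le1$, and let $\lambda$ be a nonnegative measure of mass $m\le1$ on $B(0,\omega/(33q\sqrt D))$. Then there is a nonnegative measure $\kappa$ of mass $\omega$ on the unit ball with
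\[
\kappa+\lambda\equiv\omega\nu+m\delta_0 .
\]
\end{lemma}

\begin{proof}
Let $1\le i\le q$. By Lemma~\ref{lem:poly}(a) and the Hahn--Banach theorem, the $i$th coefficient of a univariate polynomial of degree at most $q$ is its integral against a fixed signed measure $\chi_i$ on $[-1,1]$, with $0<\|\chi_i\|_{\rm TV}\le eq^i$. Define the probability measure
\[
\nu_1=2^{-q}\delta_0+\sum_{i=1}^q2^{-i}\frac{|\chi_i|}{\|\chi_i\|_{\rm TV}}.
\]
The $i$th coefficient then has modulus at most $e(2q)^i$ times the norm of the polynomial in $L^1(\nu_1)$. Let $\nu$ be the law of $s\theta$, where $s\sim\nu_1$ and $\theta$ is an independent uniform unit vector.

Write $p=\sum_ip_i$ with $p_i$ homogeneous of degree $i$. The $i$th coefficient of $s\mapsto p(s\theta)$ is $p_i(\theta)$. Averaging over $\theta$ gives $\E|p_i(\theta)|\le e(2q)^i\|p\|_{L^1(\nu)}$. By Lemma~\ref{lem:poly}(d),
\[
|p_i(y)|\le e\big(6q\sqrt D\,|y|\big)^i\,\|p\|_{L^1(\nu)} .
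\]
Summing over $i\ge1$ gives (\ref{eq:key}), since $12e<33$.

By (\ref{eq:key}), the functional $p\mapsto\int(p-p(0))\,d\lambda$ has norm at most $\omega$ on the polynomials of degree at most $q$, viewed as a subspace of $L^1(\nu)$. By the Hahn--Banach theorem it equals $\int ph\,d\nu$ for some function $h$ with $|h|\le\omega$. Taking $p=1$ gives $\int h\,d\nu=0$. The measure $\kappa=(\omega-h)\nu$ has the required properties.
\end{proof}

At the finest scale we need two measures with equal moments, of which only one has a cluster.

\begin{lemma}\label{lem:last}
There are rotation invariant probability measures $\pi_+\equiv\pi_-$ on the unit ball of $\R^D$ such that $\pi_+(\{0\})\ge0.97$ and $\pi_-$ is supported on $\{|z|\ge1/(100q)\}$.
\end{lemma}

\begin{proof}
Let $P$ be a univariate polynomial of degree at most $q$, with maximum modulus $\|P\|$ on $[-1,1]$. By Lemma~\ref{lem:poly}(a), $|P(s)-P(0)|\le\frac e{99}\|P\|$ for $|s|\le1/(100q)$. Put $E=\{1/(100q)\le|s|\le1\}$. It follows that $\|P\|\le\max_E|P|+\frac{2e}{99}\|P\|$, and hence $|P(0)|\le1.06\max_E|P|$.

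By the Hahn--Banach theorem, there is a signed measure $\chi=\chi^+-\chi^-$ on $E$ with $\chi\equiv\delta_0$ and $\|\chi\|_{\rm TV}\le1.06$. Its total mass is one, so $\chi^+$ has mass $m\le1.03$. Let $\pi_+$ and $\pi_-$ be the laws of $s\theta$, where $\theta$ is a uniform unit vector and $s$ is independent of it with law $(\delta_0+\chi^-)/m$ and $\chi^+/m$, respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\Lambda=\log(NdR)\ge1$, $\eta=1/100$ and $\omega=1/(20L)$. Take $c_0\le1$, so that the hypothesis gives $L\le d\le e^\Lambda$. Let
\[
D=\lceil C_1\Lambda\rceil,\qquad q=\lceil C_2\Lambda\rceil,\qquad\delta=80L\,6^D2^{-q}.
\]
Choose the absolute constants $C_1\ge500$, and then $C_2$, so large that
\begin{equation}\label{eq:fail}
2LNe^{-\eta^2D/2}+2LN^2(d+1)R\,\delta\le\frac1{100}.
\end{equation}
Define radii by
\[
r_1=\eta R,\qquad w_j=\frac{\eta r_j}2,\qquad r_{j+1}=\frac{\omega w_j}{33q\sqrt D}.
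\]
Then $w_L/q\ge R/(CL\Lambda)^{(3L-1)/2}$. So for $c_0$ small enough, the hypothesis gives
\begin{equation}\label{eq:room}
w_L\ge400q\qquad\text{and}\qquad D+1\le d .
\end{equation}
We construct measures on $B(0,\eta R)\subset\R^D$. We identify them with measures on $\Sph$ through the chart
\[
X(z)=\big(z,\sqrt{R^2-z\cdot z},0,\dots,0\big),\qquad z\cdot z=\textstyle\sum_iz_i^2 .
\]
This map does not decrease distances. It extends holomorphically to complex $z$ with $|z|<R$, and its coordinates are bounded there by $2R$.

\medskip
\textbf{Step 1.} We construct the input. Let $u_1,\dots,u_L$ be uniform in $\{\pm D^{-1/2}\}^D$, and let $\iota$ be a uniform sign, all independent. Put $y_0=0$ and $y_j=y_{j-1}+r_ju_j/2$. The balls are nested:
\[
B(y_{j-1},r_j)\supset B(y_j,w_j)\supset B(y_j,r_{j+1}).
\]
Let $\Theta$ consist of the origin and a $\frac12$-net of the unit sphere of $\R^D$, with $|\Theta|\le6^D$. The \emph{background} $\beta_j$ is the uniform measure of mass $\omega$ on $y_{j-1}+r_j\Theta$.

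Let $\nu^{(j)}$ be the image of the measure $\nu$ of Lemma~\ref{lem:hide} under $z\mapsto y_j+w_jz$. Let $\pi'_\pm$ be the images of the measures of Lemma~\ref{lem:last} under $z\mapsto y_L+w_Lz$. Put $m_L=1-(2L-1)\omega\ge0.9$, and define
\[
\sigma_j=\omega\nu^{(j)}+(1-2j\omega)\delta_{y_j}\quad(j<L),\qquad\sigma_L=m_L\pi'_+ .
\]
The measure $\sigma_j$ is supported on $B(y_j,w_j)$ and depends only on $u_1,\dots,u_j$.

For $j<L$, the measure $\beta_{j+1}+\sigma_{j+1}$ has mass $1-2j\omega$ and is supported on $B(y_j,r_{j+1})$. After translation and scaling, Lemma~\ref{lem:hide} gives a \emph{cloud} $\kappa_j\ge0$ of mass $\omega$ on $B(y_j,w_j)$ such that
\[
\kappa_j+\beta_{j+1}+\sigma_{j+1}\equiv\sigma_j .
\]
We choose it as a function of $u_1,\dots,u_{j+1}$ only. Finally put $\kappa_L=m_L\pi'_\iota$, so that $\kappa_L\equiv\sigma_L$. Downward induction gives
\begin{equation}\label{eq:tele}
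\kappa_j+\sum_{i>j}(\beta_i+\kappa_i)\equiv\sigma_j\qquad(1\le j\le L).
\end{equation}

\textbf{Step 2.} We pass to finitely many tokens. Let $\hat\kappa$ be the empirical measure of $n'$ independent draws from a probability measure $\kappa$ on $B(0,\eta R)$. Let $(p_i)$ be an orthonormal basis of the polynomials of degree at most $q$ in $L^2(\kappa)$. It has at most $2^{D+q}$ elements, so
\[
\E\Big[\gamma_k(\hat\kappa,\kappa)^2+\sum_i\Big(\int p_i\,d(\hat\kappa-\kappa)\Big)^2\Big]\le\frac{1+2^{D+q}}{n'} .
\]
If $n'\ge2^{D+3q+1}$, some realization makes the bracket at most $4^{-q}$.

Put $n=20L|\Theta|\,2^{D+3q+1}\le(NdR)^C$. Let $m_j$ be the mass of $\kappa_j$, which is a positive integer multiple of $\omega$. Apply the preceding paragraph to $\kappa_j/m_j$ with $n'=nm_j$. We obtain a measure $\tilde\kappa_j$ of mass $m_j$ on $B(y_j,w_j)$, whose weights are multiples of $1/n$, such that
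\begin{equation}\label{eq:round}
\|\attn(\tilde\kappa_j-\kappa_j)\|_{\Hk}\le2^{-q},\qquad
\Big|\int p\,d(\tilde\kappa_j-\kappa_j)\Big|\le m_j2^{-q}\sup_{B(y_j,w_j)}|p|\quad(\deg p\le q).
\end{equation}
We choose $\tilde\kappa_j$ as a function of $\kappa_j$. The input is
\[
\mu=\sum_{j=1}^L(\beta_j+\tilde\kappa_j).
\]
It is an empirical measure of $n$ tokens, determined by $(u_1,\dots,u_L,\iota)$. Let $\rho$ be its law. We shall compare $\mu$ with the probability measures
\[
\mu_j=\sum_{i\le j}\beta_i+\sum_{i<j}\tilde\kappa_i+\sigma_j\qquad(1\le j\le L).
\]
The measure $\mu_j$ depends only on $u_1,\dots,u_j$. The difference $\mu-\mu_j$ is supported on $B(y_j,w_j)$. By (\ref{eq:tele}) and (\ref{eq:round}),
\begin{equation}\label{eq:match}
\Big|\int p\,d(\mu-\mu_j)\Big|\le2^{-q}\sup_{B(y_j,w_j)}|p|\qquad(\deg p\le q).
\end{equation}

\textbf{Step 3.} We show that $\SA(\mu)$ reveals $\iota$. Suppose that $\iota=+$. Since the kernel is nonnegative, the atom of $\pi'_+$ gives
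\[
\|\attn(\mu)\|_{\Hk}\ge\|\attn(\tilde\kappa_L)\|_{\Hk}\ge0.9\cdot0.97-2^{-q}\ge0.87 .
\]
Suppose that $\iota=-$. Let $y_L+z$ and $y_L+z'$ be independent draws from $\pi'_-$. By (\ref{eq:room}), $|z|,|z'|\ge4$. By rotation invariance and Chebyshev's inequality, the cosine of their angle exceeds $1/2$ with probability at most $4/D$. Otherwise $|z-z'|^2\ge|z||z'|\ge16$. Hence $\SA(\pi'_-)\le4/D+e^{-8}\le0.01$. The part of $\mu$ other than $\tilde\kappa_L$ has mass at most $0.1$, so $\|\attn(\mu)\|_{\Hk}\le0.1+2^{-q}+0.1\le0.21$. Thus
\begin{equation}\label{eq:gap}
\SA(\mu)\ge0.75\ \text{ if }\iota=+,\qquad\SA(\mu)\le0.05\ \text{ if }\iota=- .
\end{equation}

\textbf{Step 4.} We show that a query chosen without knowledge of $u_j$ does not distinguish $\mu$ from $\mu_j$, however large it is. Fix $t\in\R^d$ and $j\le L$. The function $\psi(z)=\sqrt{R^2-z\cdot z}$ has Hessian $-\psi^{-1}I-\psi^{-3}zz^T$. For complex $|z|\le\eta R$, this differs from $-I/R$ by at most $\eta/R$ in operator norm. Taylor's formula gives, for complex $|z|\le1$,
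\[
G(z):=\ip t{X(y_{j-1}+r_jz)-X(y_{j-1})}=\ip az+b\big(z\cdot z+E(z)\big),\qquad|E(z)|\le\eta .
\]
Here the inner product is extended bilinearly. The vector $a\in\R^D$ and the number $b=-t_{D+1}r_j^2/(2R)$ depend only on $t$ and $y_{j-1}$. Call $t$ \emph{blind at level $j$} if $|\ip a{u_j}|\le\eta|a|$.

Let $t$ be blind at level $j$. For complex $|\zeta|\le\eta$ we have
\[
\operatorname{Re}G(u_j/2+\zeta)\le b/4+3\eta(|a|+|b|).
\]
On the other hand, $G(0)=0$. Some unit vector $\theta\in\Theta$ has $\ip a\theta\ge\frac78|a|$, so that $G(\theta)\ge\frac78|a|+b-\eta|b|$. Use $\max_\Theta G\ge G(\theta)$ if $b\ge0$, and $\max_\Theta G\ge G(\theta)/8$ if $b<0$. In both cases,
\[
\max_\Theta G\ge b/4+\tfrac1{10}(|a|+|b|)\ge\operatorname{Re}G(u_j/2+\zeta).
\]
Each atom of $\beta_j$ has mass at least $\omega6^{-D}$, and $\mu\ge\beta_j$. We conclude that
\[
\big|e^{\ip t{X(z)}}\big|\le20L\,6^DZ_\mu(t)\qquad\text{for all complex }z\text{ with }|z-y_j|\le2w_j .
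\]

Let $F$ be holomorphic near this complex ball and bounded on it by $M$. Let $p$ be its Taylor polynomial of degree $q$ at $y_j$. By Lemma~\ref{lem:poly}(b), $|F-p|\le M2^{-q}$ and $|p|\le2M$ on $B(y_j,w_j)$. With (\ref{eq:match}), this gives $|\int F\,d(\mu-\mu_j)|\le4M2^{-q}$. Apply this to $F=e^{\ip tX}$ and to $F=X_ie^{\ip tX}$. We get
\[
|Z_\mu(t)-Z_{\mu_j}(t)|\le\delta Z_\mu(t),\qquad|\partial_iZ_\mu(t)-\partial_iZ_{\mu_j}(t)|\le2R\delta Z_\mu(t).
\]
Since $\delta\le1/2$ and $|\partial_iZ_{\mu_j}|\le RZ_{\mu_j}$, the exact responses of $\mu$ and $\mu_j$ to $t$ differ by at most $3R\delta$ in each coordinate.

\medskip
\textbf{Step 5.} Fix a query network $H$. Consider an ideal run, in which layer $j$ is answered from $\mu_j$ instead of $\mu$, with the same law of errors. The output of this run is independent of $\iota$.

In the ideal run, the queries of layer $j$ depend only on the seed, the earlier errors and $u_1,\dots,u_{j-1}$. Conditionally on these, $u_j$ is still uniform. By Hoeffding's inequality, each such query fails to be blind at level $j$ with probability at most $2e^{-\eta^2D/2}$.

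Couple the real and ideal runs layer by layer, with the same seed and the same $(u_1,\dots,u_L,\iota)$. Suppose that they agree before layer $j$ and that all queries of that layer are blind at level $j$. Two uniform laws on intervals of length $2/N$, with centers at most $3R\delta$ apart, can be coupled to agree except with probability $\frac32NR\delta$. By Step 4, the runs then agree after layer $j$ except with probability $\frac32N^2(d+1)R\delta$. By (\ref{eq:fail}), the two outputs agree with probability at least $0.99$.

The ideal output is independent of $\iota$. So with probability $1/2$, either it is at most $0.4$ and $\iota=+$, or it exceeds $0.4$ and $\iota=-$. By (\ref{eq:gap}), it is then at distance at least $0.35$ from $\SA(\mu)$. Therefore
\[
\E\big(H(\mu)-\SA(\mu)\big)^2\ge0.49\cdot0.35^2>\frac1{20}.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary 2}

\begin{proof}
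By (\ref{eq:lip}), an $\epsilon$-lossless network with $\epsilon\le1/10$ computes $\SA$ with squared error at most $1/25$. So Theorem~\ref{thm:upper} gives upper bounds for both requirements, and Theorem~\ref{thm:lower} gives lower bounds for both.

For large $d$ we have $K(d,R,L)=(2d/\alpha^2)^{1/(3L-1)}$ for all $L$. This proves (i). The upper bound in (ii) is Theorem~\ref{thm:upper}(ii). For the lower bound, suppose that a network of depth $L\le\log d$ and budget $d^a$ meets either requirement. Theorem~\ref{thm:lower} gives
\[
(2d/\alpha^2)^{1/(3L-1)}\le c_0^{-1}(a+2)\log^2d .
\]
Hence $L\ge(\frac16-o(1))\log d/\log\log d$.
\end{proof}

\section*{Appendix}

The facts in the first lemma are classical. Part (c) is due to \citet{newman}; we follow the proof in \citet{sachdeva}.

\begin{lemma}\label{lem:poly}
Let $q\ge1$ be an integer.
\begin{itemize}
\item[(a)] If $P(s)=\sum_{i\le q}a_is^i$, then $|a_i|\le eq^i\max_{[-1,1]}|P|$ for all $i$.
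\item[(b)] Let $F$ be holomorphic near the closed complex ball of radius $r$ about the origin, and bounded on it by $M$. Let $F_i$ be its homogeneous parts. Then $\sum_{i>q}|F_i(v)|\le M(|v|/r)^q$ for $|v|\le r/2$.
\item[(c)] For each integer $\lambda\ge1$, some polynomial of degree at most $q$ is within $2e^{-q^2/(2\lambda)}$ of $z^\lambda$ on $[-1,1]$ and has coefficients whose moduli sum to at most $3^q$.
\item[(d)] Let $p$ be a homogeneous polynomial of degree $i$ on $\R^D$, and let $\theta$ be a uniform unit vector. Then $|p(y)|\le(3\sqrt D\,|y|)^i\,\E|p(\theta)|$ for all $y$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Bernstein's inequality for complex $z$ gives
\[
|P(z)|\le\big(|z|+\sqrt{1+|z|^2}\big)^q\max_{[-1,1]}|P|\le e^{q|z|}\max_{[-1,1]}|P|.
\]
Apply Cauchy's estimate on the circle $|z|=1/q$.

(b) Cauchy's estimate on the complex line through $v$ gives $|F_i(v)|\le M(|v|/r)^i$. Sum over $i>q$.

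(c) Let $T_i$ be the Chebyshev polynomials, and let $S$ be a sum of $\lambda$ independent uniform signs. Then $z^\lambda=\E\,T_{|S|}(z)$. Discard the terms with $|S|>q$ and use Hoeffding's inequality. The recurrence $T_{i+1}=2zT_i-T_{i-1}$ shows that the moduli of the coefficients of $T_i$ sum to at most $3^i$.

(d) All norms are taken for the uniform probability measure on the unit sphere. The homogeneous polynomials of degree $i$ form a rotation invariant space of dimension at most $D^i$. The diagonal of its reproducing kernel is constant and equal to the dimension, so $\|p\|_\infty\le D^{i/2}\|p\|_2$.

For a standard Gaussian vector $g$, hypercontractivity gives $(\E\,p(g)^4)^{1/4}\le3^{i/2}(\E\,p(g)^2)^{1/2}$ \citep[Chapter 5]{janson}. The radius and direction of $g$ are independent, and $(\E|g|^{4i})^{1/4}\ge(\E|g|^{2i})^{1/2}$. Hence $\|p\|_4\le3^{i/2}\|p\|_2$. H\"older's inequality $\|p\|_2\le\|p\|_1^{1/3}\|p\|_4^{2/3}$ now gives $\|p\|_2\le3^i\|p\|_1$.
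\end{proof}

The second lemma is the Hilbert space form of the theorem of \citet{barron}. We state it as in \citet[Lemma 1 and Step 1 of the proof of Theorem 2]{liuzhou}.

\begin{lemma}\label{lem:barron}
Let $\phi(s)=(s+\frac12)_+-(s-\frac12)_+$. Let $\Phi\in\Gamma_V$ and $n\ge1$, and fix a probability measure on the unit ball of $\Hk$. There is a functional
\[
\Psi(g)=\Phi(0)+\sum_{p=1}^nc_p\,\phi\big(\ip{a_p}g+b_p\big),\qquad\sum_p|c_p|\le2V,\qquad\|a_p\|_{\Hk}\le\sqrt n,
\]
whose $L^2$ distance from $\Phi$ under that measure is at most $4V/\sqrt n$.
\end{lemma}

\begin{thebibliography}{99}\small

\bibitem[Anari et~al.(2024)]{agr}
N.~Anari, R.~Gao, and A.~Rubinstein. Parallel sampling via counting. In \emph{STOC}, 2024. arXiv:2408.09442.

\bibitem[Anari et~al.(2025)]{autospec}
N.~Anari, C.~Baronio, CJ~Chen, A.~Haqi, F.~Koehler, A.~Li, and T.-D.~Vuong. Parallel sampling via autospeculation. arXiv:2511.07869, 2025.

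\bibitem[Baptista et~al.(2026)]{baptista}
R.~Baptista, E.~Calvello, B.~Chen, A.~Stuart, and U.~Vaes. Measure neural mappings. arXiv:2610.17384, 2026.

\bibitem[Barron(1993)]{barron}
A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Transactions on Information Theory}, 39:930--945, 1993.

\bibitem[Charikar et~al.(2017)]{charikar}
M.~Charikar, J.~Steinhardt, and G.~Valiant. Learning from untrusted data. In \emph{STOC}, 2017.

\bibitem[Diakonikolas et~al.(2017)]{dks}
I.~Diakonikolas, D.~M. Kane, and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{FOCS}, 2017.

\bibitem[Gribonval et~al.(2021)]{gribonval}
R.~Gribonval, G.~Blanchard, N.~Keriven, and Y.~Traonmilin. Compressive statistical learning with random feature moments. \emph{Mathematical Statistics and Learning}, 3:113--164, 2021.

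\bibitem[Jaegle et~al.(2021)]{jaegle}
A.~Jaegle, F.~Gimeno, A.~Brock, O.~Vinyals, A.~Zisserman, and J.~Carreira. Perceiver: General perception with iterative attention. In \emph{ICML}, 2021.

\bibitem[Janson(1997)]{janson}
S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem[Kashin(1977)]{kashin}
B.~S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Mathematics of the USSR-Izvestiya}, 11:317--333, 1977.

\bibitem[Kou and Wang(2026)]{kou}
Y.~Kou and Y.~Wang. Lower bounds for parallel diffusion sampling. arXiv:2610.09166, 2026.

\bibitem[Li et~al.(2023)]{li}
J.~Li, D.~Li, S.~Savarese, and S.~Hoi. BLIP-2: Bootstrapping language-image pre-training with frozen image encoders and large language models. In \emph{ICML}, 2023.

\bibitem[Liu and Zhou(2026)]{liuzhou}
P.~Liu and D.-X. Zhou. Generalization analysis of Transformers in distribution regression. arXiv:2606.29256, 2026.

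\bibitem[Nemirovski(1994)]{nemirovski}
A.~Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{Journal of Complexity}, 10:451--463, 1994.

\bibitem[Newman and Rivlin(1976)]{newman}
D.~J. Newman and T.~J. Rivlin. Approximation of monomials by lower degree polynomials. \emph{Aequationes Mathematicae}, 14:451--455, 1976.

\bibitem[Opazo(2026)]{opazo}
V.~Opazo. Three tokens force exponential feature rank in nonnegative kernel attention. arXiv:2608.11427, 2026.

\bibitem[Rahimi and Recht(2007)]{rahimi}
A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. In \emph{NeurIPS}, 2007.

\bibitem[Sachdeva and Vishnoi(2014)]{sachdeva}
S.~Sachdeva and N.~K. Vishnoi. Faster algorithms via approximation theory. \emph{Foundations and Trends in Theoretical Computer Science}, 9:125--210, 2014.

\bibitem[Sanford et~al.(2023)]{sanford}
C.~Sanford, D.~Hsu, and M.~Telgarsky. Representational strengths and limitations of transformers. In \emph{NeurIPS}, 2023.

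\bibitem[Szab\'o et~al.(2016)]{szabo}
Z.~Szab\'o, B.~K. Sriperumbudur, B.~P\'oczos, and A.~Gretton. Learning theory for distribution regression. \emph{Journal of Machine Learning Research}, 17(152):1--40, 2016.

\bibitem[Vaswani et~al.(2017)]{vaswani}
A.~Vaswani, N.~Shazeer, N.~Parmar, J.~Uszkoreit, L.~Jones, A.~N. Gomez, \L.~Kaiser, and I.~Polosukhin. Attention is all you need. In \emph{NeurIPS}, 2017.

\bibitem[Vempala and Wang(2004)]{vempala}
S.~Vempala and G.~Wang. A spectral algorithm for learning mixture models. \emph{Journal of Computer and System Sciences}, 68:841--860, 2004.

\bibitem[Xun and Price(2026)]{xun}
Z.~Xun and E.~Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

\bibitem[Zhang and Sennrich(2019)]{zhang}
B.~Zhang and R.~Sennrich. Root mean square layer normalization. In \emph{NeurIPS}, 2019.

\bibitem[Zweig and Bruna(2022)]{zweig}
A.~Zweig and J.~Bruna. Exponential separations in symmetric neural networks. In \emph{NeurIPS}, 2022.

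\end{thebibliography}

\end{document}
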